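# Rising Rested Bandits: Sharp Lower Bounds on a Single Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rising rested bandits, in which the expected reward of each arm is a non-decreasing concave function of its number of pulls. Fiandri, Metelli and Trovò proved that, for every horizon $T$, some instance forces regret linear in $T$. We determine how much regret one instance can force at all horizons at once. Let $\rho$ be non-increasing, with $\sqrt T\rho(T)\to\infty$. With $K\ge3$ arms, regret $T\rho(T)$ can be forced on every anytime policy, for all large $T$, if and only if $\sum_T\rho(T)/T<\infty$. With two arms, the condition is $\sum_T\sqrt{\rho(T)}/T<\infty$. The critical rates are thus $T/\ln T$ and $T/\ln^2T$. We also show that the minimax regret summed over all horizons, with weights $1/(T(T+1))$, is $\ln K\pm O(1)$, and that it is infinite without concavity. Finally, the known rates $T^{2/3}$ and $T^{1/c}$ are optimal on individual instances among policies that keep this sum bounded.

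## 1. Introduction

In a *rested* Multi-Armed Bandit (MAB), an arm changes only when it is pulled. A standard example is online model selection, where each arm is a learning algorithm and a pull is a training step. Training usually helps, with diminishing returns. This leads to *rising* bandits, whose expected rewards are non-decreasing and concave [1, 2].

Fiandri, Metelli and Trovò [3] showed that rising bandits are not uniformly learnable: for every policy and horizon $T$, some two-armed instance has regret at least $\lfloor T/64\rfloor$. Yet regret $o(T)$ is attainable on each fixed deterministic instance [1]. These facts are compatible because the hard instance changes with $T$.

A learner, however, faces a single set of learning curves. We therefore ask how far the lower bound of [3] can be strengthened when the same instance must serve for every horizon. The answer also shows what concavity is worth. A single horizon cannot show this, since the worst-case regret is linear with or without concavity.

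**Original Contribution.** Our results cover both deterministic and stochastic rewards.

- For $K\ge3$, we characterize all regret curves that a single instance can force, up to constants independent of $K$ (Theorems 1 and 7).
- We show that two arms obey a different law, and we give an exact integral test for each case (Theorems 2 and 9, Corollary 10).
- We prove that the minimax *harmonic regret*, a weighted sum of the regret over all horizons, is $\ln K\pm O(1)$ (Theorems 3 and 7). The deterministic `R-ed-UCB` algorithm of [2, 3] pays $\Omega(K)$. Without concavity, the sum diverges at an iterated logarithmic rate (Theorem 4).
- We prove a lower bound of Lai–Robbins type for fixed instances, together with a matching upper bound (Theorems 5 and 8).

## 2. Related Works

**Regret in Rising Bandits.** Heidari et al. [1] introduced the deterministic problem. Metelli et al. [2] introduced `R-ed-UCB` for the stochastic one. For increments at most $n^{-c}$, with $c>1$, its regret is $\widetilde O(T^{1/c})$ without noise and $\widetilde O(T^{1/c}+T^{2/3})$ with noise. Our index modifies its linear extrapolation and windowed slope estimate.

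The closest work is [3], whose lower bounds, including the $T^{2/3}$ term, are worst-case statements for one horizon. The same holds for the $\max\{\sqrt T,T^{2-c}\}$ bound of Song et al. [4] and the $T^{4/5}$ bound for linear curves of Amichay and Mansour [5]. The benefit of knowing the horizon is studied in [6]. Thompson sampling attains logarithmic regret when a certain complexity index does not grow with $T$ [7].

**Competitive Analysis.** Patil et al. [8] also prove linear regret at each horizon, and note that this differs from the fixed-instance setting of [1]. Randomized competitive ratios are studied by Blum and Ravichandran [9] and by Li [10]. We borrow from these works the device of hiding one good arm among arms that are initially identical.

**Fixed-Instance Lower Bounds.** Superposing hard problems at separated scales is a classical way to prove slow rates along a subsequence [11, 12, 13]. To cover every horizon, our problems must overlap without cancelling each other. Restricting attention to suitably consistent policies follows Lai and Robbins [14].

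## 3. Problem Setting

There are $K\ge2$ arms with expected rewards $\mu_i:\mathbb N\to[0,1]$, where $\mathbb N=\{1,2,\dots\}$. The $n$-th pull of arm $i$ returns $X_{i,n}=\mu_i(n)+\xi_{i,n}$. The noises are independent, centered and $\sigma^2$-subgaussian, with $\sigma\in[0,1]$ known. Lower bounds use Gaussian noise of variance $\sigma^2$, and $\sigma=0$ is allowed throughout. The letter $C$ denotes universal constants.

**Rising Bandits.** Let $\gamma_i(n)=\mu_i(n+1)-\mu_i(n)$. An instance is *rising* if it satisfies both assumptions below.

**Assumption 1 (Monotonicity).** $\gamma_i(n)\ge0$ for all $i,n$.

**Assumption 2 (Concavity).** $\gamma_i(n+1)\le\gamma_i(n)$ for all $i,n$.

For real $x\ge1$ we write $\mu_i(x)=\mu_i(\lfloor x\rfloor)$, and we set $\mu_i(x)=0$ for $x<1$. Let $M(x)=\max_i\mu_i(x)$.

**Learning Problem.** Policies may be randomized. An *anytime* policy does not receive the horizon. A *horizon-aware* policy may use a different rule for each horizon, so anytime policies are a special case. Let $I_t$ be the arm pulled in round $t$, and let $N_{i,t}$ count the pulls of arm $i$ through round $t$. Put

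$$F_i(n)=\sum_{l\le n}\mu_i(l),\qquad \bar\mu_i(n)=\frac{F_i(n)}n,\qquad \bar\Delta_i(T)=\max_j\bar\mu_j(T)-\bar\mu_i(T).$$

A constant policy is optimal [1]. The regret $R_\mu(\pi,T)$ is therefore the expectation of

$$\widetilde R(T)=\max_iF_i(T)-\sum_iF_i(N_{i,T})=\sum_{i:N_{i,T}>0}N_{i,T}\Big(\bar\Delta_i(T)+\bar\mu_i(T)-\bar\mu_i(N_{i,T})\Big).\tag{1}$$

Under Assumption 1, each $\bar\mu_i$ is non-decreasing. Thus $\widetilde R(T)\ge\sum_i\bar\Delta_i(T)N_{i,T}\ge0$, which is the regret decomposition of [3].

**Problem Characterization.** We measure a per-round regret profile $\rho:\mathbb N\to[0,\infty)$ by

$$\|\rho\|_{(K)}=\sum_{l\ge0}\ \max_{K^l\le T<K^{l+1}}\rho(T).$$

The *harmonic regret* over a set $S\subseteq\mathbb N$ of horizons is

$$\mathcal H_\mu(\pi,S)=\sum_{T\in S}\frac{R_\mu(\pi,T)}{T(T+1)}.$$

It adds up the per-round regret, giving about the same weight to each order of magnitude of $T$. A policy is *uniformly consistent* on a class of instances if, for every $\varepsilon>0$,

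$$\Lambda_\pi(\varepsilon):=\sup_\mu\sum_{T:\,R_\mu(\pi,T)\ge\varepsilon T}\frac1T<\infty.$$

This says that no instance can spoil more than a bounded range of horizons on the logarithmic scale. Note that $\Lambda_\pi(\varepsilon)\le\frac2\varepsilon\sup_\mu\mathcal H_\mu(\pi,\mathbb N)$.

## 4. Lower Bounds for Regret Minimization on a Single Instance

Section 4.1 gives bounds that hold at every horizon. Section 4.2 treats the harmonic regret, and Section 4.3 gives an instance-dependent bound. All proofs are in Appendix A.

### 4.1. Lower Bounds at All Horizons

**Theorem 1 (Non-Learnability at All Horizons).** *Let $\|\rho\|_{(K)}\le10^{-4}$.*

*(a) There is a distribution over rising instances such that every horizon-aware policy satisfies $\mathbb E_\mu[R_\mu(\pi,T)]\ge T\rho(T)$ for all $T$.*

*(b) If $K\ge3$, then for every anytime policy there is one rising instance $\mu$ such that*

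$$R_\mu(\pi,T)\ge T\rho(T)\qquad\text{for all }T\in\mathbb N.$$

A profile supported on one horizon recovers the linear bound of [3], up to the constant. A profile supported on a sparse sequence shows that any prescribed $o(T)$ rate is exceeded infinitely often. Part (b) needs an anytime policy: playing arm $1+(T\bmod K)$ at horizon $T$ has regret at most $K$ at one of every $K$ consecutive horizons.

In the construction, one arm at each scale gains a cumulative lead and then gives it back. At most two arms lead at any time, so a third is always behind. With only two arms, each change of leader passes through a tie, and we obtain a smaller bound.

**Theorem 2 (Two Arms).** *Let $K=2$ and $\|\sqrt\rho\|_{(2)}\le10^{-4}$. For every anytime policy there is one rising instance with $R_\mu(\pi,T)\ge T\rho(T)$ for all $T$.*

Section 6 shows that the square root is necessary.

### 4.2. Lower Bounds for the Harmonic Regret

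**Theorem 3 (Harmonic Regret under Assumptions 1 and 2).** *For every horizon-aware policy and every $T_0\in\mathbb N$, some rising instance satisfies*

$$\mathcal H_\mu(\pi,\{T\ge T_0\})\ge\ln K-10.$$

Since $T_0$ is arbitrary, this cost does not come from an initial exploration phase. Theorem 7 matches it up to an additive constant. Without concavity, no finite bound exists.

**Theorem 4 (Harmonic Regret under Assumption 1).** *Fix $K$ and consider all non-decreasing instances. No horizon-aware policy is uniformly consistent on this class. Moreover, over horizon-aware policies,*

$$\inf_\pi\sup_\mu\mathcal H_\mu(\pi,\{T\le T_{\max}\})=(1+o(1))\ln\ln T_{\max}\qquad(T_{\max}\to\infty).$$

### 4.3. Instance-Dependent Regret Lower Bound

Let $\mu_i(\infty)=\lim_n\mu_i(n)$, and define

$$\Delta_i=\max_j\mu_j(\infty)-\mu_i(\infty),\qquad \Gamma_i(x)=\#\{n:\gamma_i(n)>1/x\}.$$

**Theorem 5.** *Let $\pi$ be anytime and uniformly consistent on rising instances. For every rising instance with $\max_j\mu_j(\infty)<1$, there is $c_0>0$ such that, for all large $T$,*

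$$R_\mu(\pi,T)\ge c_0\sum_i\Delta_i\Big(\Gamma_i(c_0T)+(\sigma T)^{2/3}\Big).$$

With noise, the $T^{2/3}$ term is therefore paid even on a fixed stationary instance. Logarithmic regret on such instances is incompatible with uniform consistency.

## 5. The `Lag-UCB` Algorithm

In round $t$, our algorithm pulls an arm maximizing an index $B_i(t)$. The index of `R-ed-UCB` extrapolates each curve to pull $t$. Ours extrapolates by only $x_t=t/K$ pulls.

### 5.1. Deterministic Setting

After $n\ge2$ pulls of arm $i$, the index of `R-ed-UCB` is $\mu_i(n)+(t-n)\gamma_i(n-1)$. Before that it is $+\infty$.

**Proposition 6.** *On some deterministic rising instance, `R-ed-UCB` has harmonic regret at least $3(K-1)/32$.*

To see why a shorter extrapolation helps, consider the index $\mu_i(n)+x_t\gamma_i(n-1)$. It is at least $\mu_i(x_t)$, so the chosen arm earns at least $M(x_t)-x_t\gamma$, where $\gamma$ is its last observed increment. The harmonic regret weighs round $t$ by $1/t$, which turns the error $x_t\gamma$ into $\gamma/K$. Each increment is charged once, and all increments together sum to at most $K$. What remains is the lag $M(t)-M(t/K)$, which costs at most $1+\ln K$ by Lemma B.2.

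### 5.2. Stochastic Setting

If $N_{i,t-1}\ge3$, the *window* of arm $i$ is the number $h\in\{1,2,4,\dots\}$ with $3h\le N_{i,t-1}<6h$. Define

$$\hat v_{i,h}=\frac1h\sum_{l=2h+1}^{3h}X_{i,l},\qquad \hat s_{i,h}=\frac1{h^2}\sum_{l=2h+1}^{3h}(X_{i,l}-X_{i,l-h}),\qquad\theta_t=(\sigma x_t)^{2/3}.$$

The anytime policy `Lag-UCB` sets $B_i(t)=+\infty$ if $N_{i,t-1}<3$ or $h<\theta_t$. Otherwise,

$$B_i(t)=\hat v_{i,h}+x_t\max\{\hat s_{i,h},0\}+(\theta_t/h)^{5/4}.$$

The bonus is too small to guarantee optimism. It does ensure that slope noise only shortens the extrapolation by a random factor, and we pay just the logarithm of that factor.

**Regret Analysis.**

**Theorem 7.** *On every rising instance, $\pi=$ `Lag-UCB` satisfies*

$$\mathcal H_\mu(\pi,\mathbb N)\le\ln K+C,\qquad \big\|T\mapsto R_\mu(\pi,T)/T\big\|_{(K)}\le C.$$

The second inequality is the converse of Theorem 1: neither part of that theorem can hold for a profile with $\|\rho\|_{(K)}>C$. The first shows that `Lag-UCB` is uniformly consistent. By Theorem 4, this is impossible without concavity.

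**Theorem 8.** *Suppose a rising instance has a unique arm $\star$ with $\Delta_\star=0$, and let $\Delta=\min_{i\ne\star}\Delta_i$. There is a constant $C_\mu$ such that $\pi=$ `Lag-UCB` satisfies, for all $T$,*

$$R_\mu(\pi,T)\le C_\mu\big(1+(\sigma T)^{2/3}\big)+6\sum_{i\ne\star}\Gamma_i\!\left(\frac{4T}{K\Delta}\right).$$

On each instance covered by Theorems 5 and 8, the optimal regret among uniformly consistent anytime policies is therefore as follows.

| Increments of suboptimal arms | Deterministic | Stochastic |
|---|---|---|
| $\Theta(e^{-cn})$, $c>0$ | $\Theta(\ln T)$ | $\Theta(T^{2/3})$ |
| $\Theta(n^{-c})$, $c>1$ | $\Theta(T^{1/c})$ | $\Theta(T^{1/c}+T^{2/3})$ |

These are the sublinear rates tabulated in [3], with the logarithmic factors removed from the polynomial entries.

## 6. The Two-Armed Case

With two arms, a policy can force a good horizon by moving slowly from one arm to the other. Either it is on the optimal arm at one end of the move, or the arms tie in between. At the tie, it pays only for having split its pulls. Randomizing the switching time makes this cost small. Switching only where the current curve is nearly flat makes it small a second time.

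Fix a positive non-increasing sequence $(\eta_k)$ with $\sum_k\eta_k=\infty$. Put $A_1=16$. Let $A'_j$ be the least integer with $\sum_{A_j<k\le A'_j}\eta_k\ge3$, and put $A_{j+1}=2A'_j$.

**Algorithm `Quiet-Switch`.** Phase $j=1,2,\dots$ pulls only arm $u$, where $u=1$ for odd $j$ and $u=2$ for even $j$. It draws a fresh uniform $U\in(0,1)$. Let $\hat\mu_k$ be the average of the first $2^k$ rewards of $u$, clipped to $[0,1]$. After the $2^k$-th pull of $u$, for $A_j<k\le A'_j$:

1. Compute $\hat D_k=\hat\mu_k-\hat\mu_{k-1}+2^{-k/4}$. Call $k$ *quiet* if $\hat D_k\le\eta_k$.
2. End the phase if $\hat D_k<0$, or if the sum of $\eta_l$ over quiet $l\in(A_j,k]$ is at least $U$.

**Theorem 9.** *For every two-armed rising instance and every $j$, there is $T\in[2^{A_j},2^{A_{j+1}}]$ at which $\pi=$ `Quiet-Switch` satisfies*

$$R_\mu(\pi,T)\le C\sqrt T+32\,\eta_{\lceil\log_4T\rceil}^2\,T.$$

We can now state how far the linear lower bound of [3] extends.

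**Corollary 10.** *(a) Let $\rho$ be non-increasing, with $\sqrt T\rho(T)\to\infty$. Every anytime policy has a rising instance with $R_\mu(\pi,T)\ge T\rho(T)$ for all large $T$ if and only if*

$$\sum_T\frac{\rho(T)}T<\infty\quad(K\ge3),\qquad\qquad\sum_T\frac{\sqrt{\rho(T)}}T<\infty\quad(K=2).$$

*(b) For $T_{\max}\ge K$, over anytime policies and rising instances, and with universal constants,*

$$\inf_\pi\sup_\mu\min_{T\le T_{\max}}\frac{R_\mu(\pi,T)}T=\begin{cases}\Theta(\ln K/\ln T_{\max}),&K\ge3,\\ \Theta(1/\ln^2T_{\max}),&K=2.\end{cases}$$

## 7. Conclusions and Future Works

A rising instance has a finite budget of non-learnability, which it can spread over the horizons. We identified this budget, showed that concavity is what keeps it finite, and found that two arms behave differently from three. Within the resulting notion of consistency, the exponents of [2, 3] cannot be improved.

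Two questions remain. We did not determine the additive constant in the minimax harmonic regret. Also, our two-armed characterization covers only non-increasing profiles, whereas the one for $K\ge3$ covers all profiles.

## Appendix A. Proofs and Derivations

When we say that runs on different instances coincide, they are coupled through the same noises $\xi_{i,n}$ and the same random seed.

### A.1. Proofs of Section 4

**The Instances for Theorems 1 and 2.** Put

$$L=\max\{2,\lfloor K/3\rfloor+1\},\qquad a=2^{1/4},\qquad b=\sqrt L,\qquad m_k=b^{k-1}/a\quad(k\ge0).$$

Thus $m_1<1$ and $m_{k+2}=Lm_k$. Take $f,g,\Psi$ from Lemma B.1, and heights $\epsilon_k\ge0$ with $\sum_k\epsilon_k\le1/17$. For a sequence $J=(J_k)_{k\ge0}$ of arms, define

$$\mu^J_i(n)=\sum_{k\ge0}\epsilon_k\int_{n-1}^n\phi_{k,i}(x/m_k)\,dx,\qquad\phi_{k,i}=\begin{cases}f,&i=J_k,\\g,&i\ne J_k.\end{cases}$$

This is a rising instance. Let $\mu^{<k}$ be the instance obtained by setting $\phi_{l,i}=g$ for all $i$ and all $l\ge k$. It depends only on $J_0,\dots,J_{k-1}$. Let $F_0$ be the common cumulative reward of the arms of $\mu^{<0}$, and put $\Psi_k(T)=\epsilon_km_k\Psi(T/m_k)$. In $\mu^J$,

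$$F_i(T)=F_0(T)+\sum_{k:J_k=i}\Psi_k(T).$$

Lemma B.1 gives three properties.

- **(P1)** The instances $\mu^{<k}$, $\mu^{<k+1}$ and $\mu^J$ agree for $n\le m_k$. The first two differ only on arm $J_k$.
- **(P2)** The function $\Psi_k$ is non-negative and vanishes outside $(m_k,m_{k+2})$.
- **(P3)** On $\mathcal T_k=\mathbb N\cap[b^{k-1},b^k)$, which is contained in $(m_k,m_{k+2})$, we have $\Psi_k(T)\ge\epsilon_kT/13$. This uses $ab\le L/a$.

The sets $\mathcal T_k$ cover $\mathbb N$. Maxima over empty sets are zero below.

**Proof of Theorem 1.** Take $\epsilon_k=52\max_{T\in\mathcal T_k}\rho(T)$. Since $K\le3L-1\le b^5$, each block $[K^l,K^{l+1})$ meets at most six sets $\mathcal T_k$. Hence $\sum_k\epsilon_k\le312\|\rho\|_{(K)}\le1/17$.

Fix $T$, and take $k\ge0$ with $m_{k+1}<T\le m_{k+2}$. For $l\in\{k,k+1\}$, let $\mathcal E_l$ be the event that the run on $\mu^{<l}$ pulls $J_l$ more than $m_l$ times by round $T$.

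Outside $\mathcal E_k\cup\mathcal E_{k+1}$, property (P1) shows successively that the runs on $\mu^{<k}$, $\mu^{<k+1}$, $\mu^{<k+2}$ and $\mu^J$ coincide through round $T$, with the same expected rewards. By (P2), every arm of $\mu^{<k}$ has cumulative reward $F_0(T)$ at $T$. By (1), the expected rewards along this common run sum to at most $F_0(T)$. By (P3), the optimum in $\mu^J$ is at least $F_0(T)+4T\rho(T)$. Thus, in $\mu^J$,

$$\widetilde R(T)\ge4T\rho(T)\qquad\text{outside }\mathcal E_k\cup\mathcal E_{k+1}.$$

As $\widetilde R\ge0$ always, it suffices to avoid both events with probability at least $1/4$. Note that $T\le Lm_l$, and that at most $L-1$ arms receive more than $m_l$ pulls in $\lfloor Lm_l\rfloor$ rounds.

For (a), draw the $J_l$ independently and uniformly. Given the noises, the seed and $J_0,\dots,J_{l-1}$, the event $\mathcal E_l$ has probability at most $(L-1)/K\le1/2$. Both events are avoided with probability at least $1/4$.

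For (b), choose the $J_l$ recursively. Let $J_l$ minimize the probability, under $\mu^{<l}$, of receiving more than $m_l$ pulls by round $\lfloor Lm_l\rfloor$. This choice does not depend on $T$, and it gives $\mathbb P(\mathcal E_l)\le(L-1)/K\le1/3$. Both events are avoided with probability at least $1/3$. ∎

**Proof of Theorem 2.** Here $b=\sqrt2$. Let $u_k=\max\{\sqrt{\rho(T)}:m_k<T\le m_{k+1}\}$, with $u_{-1}=0$, and take $\epsilon_k=2\max\{u_{k-1},u_k,u_{k+1}\}$. Each dyadic block meets at most three intervals $(m_k,m_{k+1}]$. Hence $\sum_k\epsilon_k\le18\|\sqrt\rho\|_{(2)}\le1/17$.

For the run on $\mu^J$, put

$$y_i(t)=\mathbb E[N_{i,t}]/t,\qquad S(t)=\mathbb E\min\{N_{1,t},N_{2,t}\}.$$

If $t'\le t$ and $j$ is the less-pulled arm at time $t$, then $N_{j,t'}/t'$ and $N_{j,t}/t$ both lie in $[0,N_{j,t}/t']$. The shares of the two arms sum to one, so

$$|y_i(t)-y_i(t')|\le S(t)/t'\qquad(i=1,2).\tag{2}$$

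Let $t_k=\lfloor m_k\rfloor+1$, so that $t_k\le2t_{k-1}$. By (P1), the law of the first $t_k$ actions depends only on $J_0,\dots,J_{k-1}$. We may therefore define $J$ recursively. Choose $J_0$ with $y_{J_0}(t_0)\le1/2$. For $k\ge1$, let $J_k$ be the arm other than $J_{k-1}$ if

$$y_{J_{k-1}}(t_k)>1/2\quad\text{and}\quad S(t_k)\ge\epsilon_kt_k,$$

and let $J_k=J_{k-1}$ otherwise.

Whenever $y_{J_k}(t_k)>1/2$, we have $J_k=J_{k-1}$ and $S(t_k)<\epsilon_kt_k$. By (2), this arm's share has then grown by at most $2\epsilon_k$ since $t_{k-1}$. Induction gives

$$y_{J_k}(t_k)\le\frac12+2\sum_{l\le k}\epsilon_l<\frac23.$$

Now fix $T$, and take $k\ge1$ with $m_k<T\le m_{k+1}$. Then $t_k\le T\le2t_k$, and each of $\epsilon_{k-1},\epsilon_k,\epsilon_{k+1}$ is at least $2\sqrt{\rho(T)}$.

*Case $J_k=J_{k-1}$.* By (P2) and (P3), the other arm has gap $\bar\Delta_i(T)\ge2\sqrt{\rho(T)}/13$. Its expected number of pulls is at least $t_k/3\ge T/6$. By (1), the regret is at least $T\sqrt{\rho(T)}/39\ge T\rho(T)$.

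*Case $J_k\ne J_{k-1}$.* Here $S(T)\ge S(t_k)\ge\epsilon_kT/2$. By Lemma B.1(i), the term of index $k+1$ gives both arms $\gamma_i(n)\ge5\epsilon_{k+1}/m_{k+1}\ge3\epsilon_{k+1}/T$ for $n<T$. For $1\le n\le T/2$, it follows that

$$\bar\mu_i(T)-\bar\mu_i(n)\ge\frac{3\epsilon_{k+1}}T\cdot\frac{T-n}2\ge\frac34\epsilon_{k+1}.$$

Apply this to the less-pulled arm in (1). The regret is at least $\frac38\epsilon_k\epsilon_{k+1}T\ge T\rho(T)$. ∎

**Proof of Theorem 3.** We use a new family of instances. Put $P=\lfloor K/2\rfloor$, $\epsilon=1/(P+1)$, $m_0=0$, and $m_k=T_0K^{2k}$ for $k\ge1$. Let $G$ interpolate linearly the points $(m_k,k\epsilon)$, $0\le k\le P$, and be constant after $m_P$. It is concave.

Draw distinct arms $J_1,\dots,J_P$ uniformly. Arm $J_k$ follows $G$ through $m_k$, keeps its last slope until it reaches $(k+1)\epsilon$, and is then constant. Every other arm follows $G$. All these instances are rising.

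Fix $k\in\{1,\dots,P\}$ and $m_k\le T<Km_k$. Arm $J_k$ is within $2\epsilon$ of its limit after pull $m_{k-1}$, and reaches the limit by pull $2m_k$. Since $m_{k-1}\le\epsilon m_k$,

$$F_{J_k}(T)\ge(k+1)\epsilon T-5\epsilon m_k.$$

Consider the reference instance in which only $J_1,\dots,J_{k-1}$ depart from $G$. Its expected rewards through pull $T$ are at most $(k+1/K)\epsilon$. In its run, at most $T/m_k$ arms receive more than $m_k$ pulls. Given this run and the earlier choices, $J_k$ is uniform on at least $K/2$ arms. The arms $J_l$ with $l>k$ follow $G$ through pull $T$. Hence, with probability at least $1-2T/(Km_k)$, the true and reference runs coincide.

Using $\widetilde R\ge0$ and $(1-x)_+(1-y)_+\ge1-x-y$ for $x,y\ge0$, we obtain

$$\mathbb E_J[R_\mu(\pi,T)]\ge\epsilon T\left(1-\frac1K-\frac{5m_k}T-\frac{2T}{Km_k}\right).$$

Divide by $T(T+1)$ and sum over $m_k\le T<Km_k$. The result is at least

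$$\epsilon\big[(1-1/K)(\ln K-1)-7\big]\ge\epsilon(\ln K-9).$$

These $P$ ranges are disjoint and lie above $T_0$. Since $\epsilon\ln K\le1$, their total is at least $(1-\epsilon)(\ln K-9)\ge\ln K-10$. Some realization of $J$ attains at least the average. ∎

**Proof of Theorem 4.** Fix $\delta\in(0,1)$. In $\mu^\infty$, arm 1 has constant mean $\delta$ and all other arms have mean zero. In $\mu^m$, arm 2 instead jumps to 1 after $m$ pulls. These are versions of the step instances of [2, 3].

Let $y_T$ be the expected number of pulls of arm 2 under $\mu^\infty$ at horizon $T$. By Markov's inequality, the runs on $\mu^\infty$ and $\mu^m$ coincide with probability at least $1-y_T/m$. Therefore

$$R_{\mu^\infty}(\pi,T)\ge\delta y_T,\qquad R_{\mu^m}(\pi,T)\ge(1-y_T/m)_+\big((1-\delta)T-m\big)_+.\tag{3}$$

*No uniform consistency.* Take $\delta=1/2$ and $A>4$. If $\pi$ is uniformly consistent, the set $D=\{T:y_T\ge T/(2A)\}$ satisfies $\sum_{T\in D}1/T<\infty$. For $T\in[4m,Am]\setminus D$, (3) gives $R_{\mu^m}(\pi,T)\ge T/8$. Letting $m\to\infty$ yields $\Lambda_\pi(1/8)\ge\ln(A/4)$. Since $A$ is arbitrary, this is a contradiction.

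*Lower bound.* The second bound in (3) is at least $(1-\delta)T-m-Ty_T/m$. Summing it with weights $1/m$ over $y_T<m\le T$ gives, for $T\le T_{\max}$,

$$\sum_{m\le T_{\max}}\frac{R_{\mu^m}(\pi,T)}m\ge T\left[(1-\delta)\ln\frac T{y_T+1}-3\right].$$

Let $V$ be the worst-case harmonic regret of $\pi$ up to $T_{\max}$, and let $S=\sum_{T\le T_{\max}}1/(T+1)$. The first bound in (3) gives $\sum_{T\le T_{\max}}\frac{y_T+1}{T(T+1)}\le V/\delta+1$. Divide the last display by $T(T+1)$, sum over $T$, and apply Jensen's inequality with weights $1/(S(T+1))$:

$$(S+1)V\ge S\left[(1-\delta)\ln\frac S{V/\delta+1}-3\right].$$

Since $S\sim\ln T_{\max}$, this forces $V\ge(1-\delta-o(1))\ln\ln T_{\max}$. Now let $\delta\to0$.

*Upper bound.* Put $A=2K\ln T_{\max}$ and $h=\lfloor T/A\rfloor$. At horizon $T$, pull each arm $2h$ times, then commit to the best average over the last $h$ pulls. If $h=0$, play arbitrarily. For $h\ge1$, the largest estimation error has expectation at most $K/\sqrt h$. Thus

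$$\frac{R_\mu(\pi,T)}T\le\frac1{\ln T_{\max}}+M(T)-M(T/A)+\frac{2K}{\sqrt h},$$

with the last term omitted when $h=0$. By Lemma B.2, the harmonic regret up to $T_{\max}$ is at most $\ln A+CK$. ∎

**Proof of Theorem 5.** Put $\delta=1-\max_j\mu_j(\infty)$, $\Lambda=\Lambda_\pi(\delta/8)$ and $m=\lfloor\delta e^{-\Lambda}T/6\rfloor$. Take $T$ large enough that $m\ge1$. Fix an arm $i$, and obtain $\mu'$ by replacing its curve with

$$\mu'_i(n)=\min\Big\{1,\ \mu_i(1)+\sum_{l<n}\max\{\gamma_i(l),1/m\}\Big\}.$$

This instance is rising, and $0\le\mu'_i(n)-\mu_i(n)\le n/m$. The two curves agree for $n\le\Gamma_i(m)$, and $\mu'_i(n)=1$ for $n>m$. Let

$$n_0=\max\big\{\Gamma_i(m),\lfloor(\sigma m)^{2/3}/2\rfloor\big\}\le m.$$

If $n_0=\Gamma_i(m)$, the first $n_0$ rewards of arm $i$ have the same law in both instances. Otherwise, their Kullback–Leibler divergence is at most $n_0^3/(2\sigma^2m^2)\le1/16$. By Pinsker's inequality, their total variation distance is at most $1/4$.

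The event $\{N_{i,T}<n_0\}$ is determined by these rewards, the rewards of the other arms and the seed. Suppose its probability under $\mu$ is at least $1/2$. Then its probability under $\mu'$ is at least $1/4$. On this event, in $\mu'$,

$$\widetilde R(t)\ge(t-m)-\big(m+(1-\delta)t\big)\ge\delta t/2\qquad\text{for }4m/\delta\le t\le T.$$

So $R_{\mu'}(\pi,t)\ge\delta t/8$ throughout this range. The sum of $1/t$ over the range is at least $\ln(\delta T/(5m))>\Lambda$, a contradiction.

Hence $\mathbb E[N_{i,T}]\ge n_0/2$ under $\mu$. The theorem follows from (1) and $\bar\Delta_i(T)\to\Delta_i$. ∎

### A.2. Proofs of Section 5

**Proof of Proposition 6.** Let $\mu_1\equiv1$. For $i\ge2$, let $\mu_i(n)=\min\{n/m_i,1/2\}$ with $m_i=4^i$.

We claim that at least $m_i/2$ of the first $2m_i$ pulls go to arms other than 1. This is clear if arm $i$ receives more than $m_i/2$ of them. Otherwise, its index is at least $t/m_i>1$ for $m_i<t\le2m_i$. Arm 1 has index 1 after two pulls, so it is pulled at most twice in those rounds, and the claim again holds.

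Thus the regret is at least $m_i/4$ for $T\ge2m_i$. Each range $2m_i\le T<8m_i$ contributes at least $3/32$ to the harmonic regret, and these $K-1$ ranges are disjoint. ∎

**Properties of the Estimators.** Let $v_{i,h}$ and $s_{i,h}$ be the expectations of $\hat v_{i,h}$ and $\hat s_{i,h}$. Write

$$\hat v_{i,h}=v_{i,h}+e_{i,h},\qquad\hat s_{i,h}=s_{i,h}+\sigma h^{-3/2}Z_{i,h},$$

with $Z_{i,h}=0$ if $\sigma=0$. Subgaussianity gives

$$\mathbb EZ_{i,h}^2\le2,\qquad\mathbb Ee_{i,h}^2\le\sigma^2/h,\qquad\mathbb Ee_{i,h}^4\le16\sigma^4/h^2.$$

Also $x_t(\hat s_{i,h}-s_{i,h})=Z_{i,h}(\theta_t/h)^{3/2}$.

For $2h<l\le3h$ and $x\ge0$, Assumptions 1 and 2 give $\mu_i(x)\le\mu_i(l)+x\gamma_i(l)$ and $\gamma_i(l)\le(\mu_i(l)-\mu_i(l-h))/h\le\gamma_i(h)$. Averaging over $l$,

$$\mu_i(x)\le v_{i,h}+xs_{i,h},\qquad0\le s_{i,h}\le\gamma_i(h),\qquad v_{i,h}\le\mu_i(3h).\tag{4}$$

Below, $h$ always ranges over powers of two.

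**Lemma A.1.** *Fix $t$. For each arm $i$ there are random variables $W_i\ge1$ and $Y_i\ge0$ such that*

$$B_i(t)\ge\mu_i(x_t/W_i)-Y_i,\qquad\mathbb P(W_i>w)\le7/w^2\quad(w>0),\qquad\mathbb EY_i^2\le2(\theta_t/x_t)^2.$$

*Proof.* Put

$$W_i=\max\Big\{1,\ \sup_{h\ge\theta_t}|Z_{i,h}|(\theta_t/h)^{1/4}\Big\},\qquad Y_i=\sup_{h\ge\theta_t}|e_{i,h}|.$$

For $w\ge1$, Chebyshev's inequality gives $\mathbb P(W_i>w)\le2w^{-2}\sum_{h\ge\theta_t}(\theta_t/h)^{1/2}\le7/w^2$. The bound is trivial for $w<1$. If $\sigma=0$, then $Y_i=0$. Otherwise $\mathbb EY_i^2\le2\sigma^2/\theta_t=2(\theta_t/x_t)^2$.

If the index is finite, its window satisfies $h\ge\theta_t$, and

$$x_ts_{i,h}\le x_t\max\{\hat s_{i,h},0\}+|Z_{i,h}|(\theta_t/h)^{3/2}\le W_i\big(B_i(t)-\hat v_{i,h}\big).$$

Thus $B_i(t)\ge v_{i,h}+(x_t/W_i)s_{i,h}-Y_i$. Apply (4). ∎

Next we bound the excess of the chosen index. If $B_{I_t}(t)=+\infty$, set $\lambda_t=0$ and $\zeta_t=1$. Otherwise, with $i=I_t$ and $h$ its window, set

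$$\lambda_t=x_t\gamma_i(h),\qquad\zeta_t=\min\big\{1,\ |e_{i,h}|+(1+|Z_{i,h}|)(\theta_t/h)^{5/4}\big\}.$$

In both cases, (4) gives

$$\min\{1,\ B_{I_t}(t)-\mu_{I_t}(N_{I_t,t})\}\le\lambda_t+\zeta_t.\tag{5}$$

**Lemma A.2.** *We have $\sum_t\lambda_t/t\le6$. For $T\ge K$, we also have $\mathbb E\sum_{t\le T}\zeta_t\le CK(1+\theta_T)$.*

*Proof.* Each arm uses window $h$ for at most $3h$ pulls. Concavity gives $\sum_hh\gamma_i(h)\le2\sum_n\gamma_i(n)\le2$. Hence $\sum_t\lambda_t/t\le\frac1K\sum_i\sum_h3h\gamma_i(h)\le6$.

Write $\theta=\theta_T$. At most $K(3+6\theta)$ pulls are made with fewer than three earlier samples or with a window below $\theta$. These include all rounds $t\le T$ with an infinite index. If $\sigma=0$, every other $\zeta_t$ vanishes.

Otherwise, put $r=\theta/x_T\le1$, so that $\sigma^2=r^2\theta$. Using $|e|\le r+e^4/r^3$, the remaining rounds contribute in expectation at most

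$$Tr+K\sum_{h\ge\theta}3h\left[\frac{16\sigma^4}{h^2r^3}+(1+\sqrt2)\Big(\frac\theta h\Big)^{5/4}\right]\le K\theta+96Kr\theta+46K\theta.\qquad∎$$

**Proof of Theorem 7.** We find $d_t\ge0$ with $\sum_td_t/t\le C$ such that

$$\mathbb E\big[M(t)-\mu_{I_t}(N_{I_t,t})\big]\le M(t)-M(t/K)+d_t.\tag{6}$$

For $t<K$, take $d_t=0$, since $M(t/K)=0$.

Fix $t\ge K$. For $j\ge0$, let $i_j$ maximize $\mu_i(x_t/2^j)$. Let $G$ be the first $j$ with $W_{i_j}\le2^j$. By Lemma A.1, $\mathbb P(G>j)\le7\cdot4^{-j}$ and

$$B_{I_t}(t)\ge B_{i_G}(t)\ge M(x_t/2^G)-Y_{i_G}.$$

Since expected rewards lie in $[0,1]$, combining this with (5) yields

$$M(t)-\mu_{I_t}(N_{I_t,t})\le M(t)-M(x_t/2^G)+Y_{i_G}+\lambda_t+\zeta_t.$$

By the Cauchy–Schwarz inequality,

$$\mathbb EY_{i_G}\le\sum_j\big(\mathbb EY_{i_j}^2\cdot\mathbb P(G=j)\big)^{1/2}\le C\theta_t/x_t\le Cx_t^{-1/3}.$$

Telescoping $M(x_t)-M(x_t/2^G)$ now proves (6) with

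$$d_t=7\sum_{j\ge0}4^{-j}\big[M(x_t/2^j)-M(x_t/2^{j+1})\big]+Cx_t^{-1/3}+\mathbb E\lambda_t+\mathbb E\zeta_t.$$

Sum these four terms with weights $1/t$ over $t\ge K$. The first contributes at most $C$ by Lemma B.2, and the second by direct summation. By Lemma A.2, the third contributes at most 6. By the same lemma, the fourth contributes at most $C2^{-j/3}$ on $2^jK\le t<2^{j+1}K$. Thus $\sum_td_t/t\le C$.

Since $\max_iF_i(T)\le\sum_{t\le T}M(t)$, we obtain

$$R_\mu(\pi,T)\le\sum_{t\le T}\big[M(t)-M(t/K)+d_t\big].\tag{7}$$

The harmonic bound follows from $\sum_{T\ge t}1/(T(T+1))=1/t$ and Lemma B.2.

For the norm bound, divide (7) by $T$. The profile $T\mapsto\mathbf 1\{T\ge t\}/T$ has norm at most $1/t+\sum_{l:K^l>t}K^{-l}\le3/t$. So the $d_t$ contribute at most $3\sum_td_t/t$.

Next, write $M$ as a mixture of steps $\mathbf 1\{x\ge n\}$, $n\in\mathbb N$, with total weight at most one. Each step contributes a profile bounded by

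$$\mathbf 1\{n\le T<Kn\}+\frac{Kn}T\mathbf 1\{T\ge Kn\},$$

whose norm is at most $2+3$. The triangle inequality completes the proof. ∎

**Proof of Theorem 8.** For large $T$, arm $\star$ is optimal, and the regret is at most the expected number of pulls of other arms. Smaller horizons are absorbed in $C_\mu$. We split those pulls into three groups.

If $I_t=i$ and $\lambda_t>\Delta/4$, the window satisfies $h\le\Gamma_i(4T/(K\Delta))$. There are at most $6\Gamma_i(4T/(K\Delta))$ such pulls of arm $i$.

By Lemma A.2, the expected number of rounds with $\zeta_t>\Delta/4$ is at most $CK(1+\theta_T)/\Delta$.

In any other round with $I_t\ne\star$, (5) gives $B_\star(t)\le B_{I_t}(t)\le\mu_\star(\infty)-\Delta/2$. Choose $n_\star$ with $\mu_\star(n_\star)\ge\mu_\star(\infty)-\Delta/4$. By Lemma A.1, either $W_\star>x_t/n_\star$ or $Y_\star\ge\Delta/4$. This has probability at most

$$\frac{7n_\star^2}{x_t^2}+\frac{4\sqrt2\,\theta_t}{\Delta x_t}.$$

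The sum over $t\le T$ is at most $C_\mu(1+(\sigma T)^{2/3})$. ∎

### A.3. Proofs of Section 6

**Proof of Theorem 9.** Fix a phase $j$. Let $u$ be its arm and $v$ the other arm.

*The phase ends.* Suppose no $\hat D_k$ with $A_j<k\le A'_j$ is negative. Then the sum of $\eta_k$ over the non-quiet $k$ is at most

$$\sum_k\hat D_k\le1+\sum_{k>16}2^{-k/4}\le2.$$

The sum over the quiet $k$ is therefore at least $1>U$. In every case, the phase ends after pull $\tau=2^\kappa$ of $u$, for some $\kappa\in(A_j,A'_j]$.

*The law of $\kappa$.* Put $D_k=\bar\mu_u(2^k)-\bar\mu_u(2^{k-1})\ge0$. Clipping does not increase estimation errors, so the subgaussian tail bound gives

$$p_k:=\mathbb P(\hat D_k<D_k)\le4\exp(-2^{k/2}/16).$$

In particular, $\sum_k2^kp_k\le C$. If $\kappa=k$ and $\hat D_k\ge D_k$, the phase ended through the test on $U$. Then $k$ is quiet, so $D_k\le\eta_k$. Moreover, $U$ lies in an interval of length $\eta_k$ determined by the rewards of $u$. Hence

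$$\mathbb P(\kappa=k)\le\eta_k\mathbf 1\{D_k\le\eta_k\}+p_k.\tag{8}$$

*Growth of $D_k$.* Let $h=2^{k-1}$ and $d(n)=\mu_u(n+h)-\mu_u(n)$, which is non-increasing by concavity. Then

$$D_{k+1}=\frac1{4h}\sum_{n\le2h}\big(d(n)+d(n+h)\big)\le\frac1h\sum_{n\le h}d(n)=2D_k.\tag{9}$$

*Choice of the horizon.* Let $T\in[2^{A_j},2^{A_{j+1}}]$. Phase $j+1$ cannot have ended by round $T$. So either phase $j$ has not ended and $N_{v,T}\le2^{A_j/2}\le\sqrt T$, or it has ended and $N_{u,T}=\tau\le T$.

At $T=2^{A_j}$ the phase has not ended. If $u$ is optimal there, the regret is at most $\sqrt T$. At $T=2^{A_{j+1}}$ we have $N_{u,T}\le2^{A'_j}=\sqrt T$. If $v$ is optimal there, the regret is again at most $\sqrt T$.

In the remaining case, some $T\in[2^{A_j},2^{A_{j+1}})$ satisfies $F_v(T)>F_u(T)$ and $F_v(T+1)\le F_u(T+1)$. Fix this $T$. Then

$$0<F_v(T)-F_u(T)\le\mu_u(T+1)-\mu_v(T+1)\le1.$$

If the phase has not ended, $\widetilde R(T)\le1+\sqrt T$. If it has ended,

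$$\widetilde R(T)=F_v(T)-F_v(T-\tau)-F_u(\tau)\le\tau\big(\mu_u(T+1)-\bar\mu_u(\tau)\big)\le\tau.\tag{10}$$

Because $u$ overtakes $v$ at this crossing, the bound involves only the arm that was tested before the switch.

*The cost at the crossing.* Put $k_0=\lceil\log_4T\rceil$, $\eta=\eta_{k_0}$ and $Q=\{k\ge k_0:D_k\le\eta\}$. Take $q$ with $2^{q-1}\le T<2^q$. If $\kappa<k_0$, then $\tau<\sqrt T$. By (8) and (10),

$$R_\mu(\pi,T)\le C\sqrt T+\eta\sum_{k\in Q,\,k<q}2^k\big(\mu_u(T+1)-\bar\mu_u(2^k)\big).$$

The value $\mu_u(T+1)$ is at most the average of $\mu_u$ on $(2^q,2^{q+1}]$, which equals $\bar\mu_u(2^q)+2D_{q+1}$. Thus each parenthesis is at most $2\sum_{l=k+1}^{q+1}D_l$.

For a given $l$, let $k'$ be the largest element of $Q$ below $l$, if there is one. By (9),

$$D_l\sum_{k\in Q,\,k<l}2^k\le2^{l-k'}\eta\cdot2^{k'+1}=2\eta\,2^l.$$

Exchanging the sums gives

$$R_\mu(\pi,T)\le C\sqrt T+4\eta^2\sum_{l\le q+1}2^l\le C\sqrt T+32\eta^2T.\qquad∎$$

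**Proof of Corollary 10.** (a) Suppose the relevant series converges. By monotonicity, $\|\rho\|_{(K)}$ is finite when $K\ge3$, and $\|\sqrt\rho\|_{(2)}$ is finite when $K=2$. Setting $\rho$ to zero on a long initial segment makes this norm at most $10^{-4}$. Apply Theorem 1(b) or Theorem 2.

Suppose the series diverges. If $K\ge3$, regret at least $T\rho(T)$ for all large $T$ makes the harmonic regret infinite. Theorem 7 excludes this for `Lag-UCB`.

If $K=2$, monotonicity gives $\sum_k\sqrt{\rho(4^k)}=\infty$. Choose $\delta_k\downarrow0$ slowly enough that $\eta_k=\delta_k\sqrt{\rho(4^k)}$ still has a divergent sum. Then $\eta^2_{\lceil\log_4T\rceil}=o(\rho(T))$, and $\sqrt T=o(T\rho(T))$ by assumption. By Theorem 9, `Quiet-Switch` has $\liminf_TR_\mu(\pi,T)/(T\rho(T))=0$ on every instance.

(b) The indicator of $\{1,\dots,T_{\max}\}$ has norm $\lfloor\log_KT_{\max}\rfloor+1$. Theorems 1(b) and 2 give the lower bounds, and Theorem 7 gives the upper bound for $K\ge3$.

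For $K=2$, take $\eta_k=1/k$. Then $A'_j\le25A_j$, so $A_{j+1}\le50A_j$. For large $T_{\max}$, the last $j$ with $2^{A_{j+1}}\le T_{\max}$ satisfies $A_j\ge(\log_2T_{\max})/2500$. Theorem 9 gives $T\le T_{\max}$ with $R_\mu(\pi,T)/T\le C/\ln^2T_{\max}$. Bounded values of $T_{\max}$ are absorbed in the constant. ∎

## Appendix B. Technical Lemmas

**Lemma B.1.** *Let $L\ge2$ and $a=2^{1/4}$. There are non-decreasing concave functions $f,g:[0,\infty)\to[0,17]$ such that, with $\Psi(x)=\int_0^x(f-g)$:*

*(i) on $[0,1]$, $f$ and $g$ are the same linear function, with slope at least 5;*

*(ii) $\Psi$ is non-negative and vanishes outside $(1,L)$;*

*(iii) $\Psi(x)\ge x/13$ on $[a,L/a]$.*

*Proof.* Put $\alpha=1/(a-1)$, $\beta=(a+1)/(L-a^2)$ and $\delta=1/(L(a-1))$. Define

$$f(x)=(\alpha+\beta)\min\{x,a\}+\delta\min\{x,L\},\qquad g(x)=\alpha\min\{x,1\}+(\beta+\delta)\min\{x,L/a\}.$$

Both are non-decreasing and concave, and (i) holds because $\alpha>5$. The difference $f-g$ vanishes outside $[1,L]$. It interpolates linearly the values $0,1,-1/a,0$ at the points $1,a,L/a,L$. The common limit of $f$ and $g$ is

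$$\frac{a+1}{a-1}+\frac{a(a+1)}{L-a^2}<11.6+4.5<17.$$

Integrating the three linear pieces gives

$$\Psi(a)=\frac{a-1}2,\qquad\Psi(L/a)=\frac{L(a-1)}{2a^2},\qquad\Psi(L)=0.$$

Since $f-g$ changes sign once, from positive to negative, (ii) follows. Finally, $\Psi$ is concave on $[a,L/a]$, and $\Psi(x)/x=(a-1)/(2a)>1/13$ at both endpoints. This proves (iii). ∎

**Lemma B.2.** *Under Assumption 1, for all reals $A'\ge A\ge1$,*

$$\sum_{t\ge1}\frac{M(t/A)-M(t/A')}t\le1+\ln\frac{A'}A.$$

*Proof.* The function $M$ is a mixture of steps $\mathbf 1\{x\ge n\}$, $n\in\mathbb N$, with total weight at most one. For one step, the sum equals $\sum_{An\le t<A'n}1/t\le1+\ln(A'/A)$. ∎
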